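\documentclass[11pt]{article}
\usepackage{latexsym}
\usepackage{amsfonts}
\usepackage{amsmath}
\numberwithin{equation}{section}

\newcommand{\qed}{\hfill $\Box$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of the Bian--Zheng Turnpike Theorem\\ and Its Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}
In this paper we give a short proof of the main theorem of Bian and Zheng (2015). The theorem concerns a Black--Scholes market with positive interest rate and risk premium. It says that the optimal portfolio converges to the Merton portfolio as the horizon grows if the inverse marginal utility is asymptotic to a negative power at the origin, and that the convergence is exponential if the relative error of that approximation is bounded by a positive power. We write the difference of the two portfolios as one Gaussian expectation and estimate it with the budget constraint and Jensen's inequality. Both assertions follow from the same estimate. The proof uses no partial differential equation and no smoothness of the utility. A brief supplement yields an error constant smaller than the original one.

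\section{Introduction}

A turnpike theorem tells a long-term investor that only the shape of the utility at large wealth matters. Consider a market with interest rate $r>0$ and one stock with constant volatility $\sigma>0$ and Sharpe ratio $\theta>0$. Let $A(t,x)$ be the optimal amount held in the stock when wealth is $x$ and the time to the horizon is $t$. For the power utility $x^p/p$, $p<1$, this is the Merton amount $\theta x/(\sigma(1-p))$. A general utility has the turnpike property if
\begin{equation}\label{turnpike}
\lim_{t\to\infty}A(t,x)=\frac{\theta}{\sigma(1-p)}\,x,\qquad x>0,
\end{equation}
and it has the convergence rate $c>0$ if, for all large $t$,
\begin{equation}\label{rate}
\left|A(t,x)-\frac{\theta}{\sigma(1-p)}\,x\right|\le D(x)e^{-ct}.
\end{equation}

Cox and Huang (1992) obtain a continuous time turnpike theorem by the martingale method, and Huang and Zariphopoulou (1999) obtain one by viscosity solutions. Dybvig et al.\ (1999) and Guasoni et al.\ (2014) treat more general markets. The estimate (\ref{rate}) is due to Bian and Zheng (2015). Their main result, Theorem 3.13, gives both (\ref{turnpike}) and (\ref{rate}) for every $p<1$, under conditions on only the first derivative of the dual utility $V$. Its proof has two stages. Four lemmas and a corollary describe the derivatives of the dual value function at one fixed time. Two applications of the maximum principle, with barriers that depend on a small parameter, then carry this information to large times, and the parameter is tuned to produce the rate. Bian and Zheng (2019) extend the dual PDE approach to models with consumption.

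The simplest derivation of the rate that we know of is that of Yamamichi (2025), who works in stochastic factor models. It represents the portfolio by Clark's formula and then uses the budget constraints and elementary inequalities. That representation contains $V''$. The result therefore requires a twice differentiable utility and a second asymptotic hypothesis, on $V''$. It is also restricted to $p\le0$ and always assumes a remainder of power order. Thus it does not contain either half of the theorem of Bian and Zheng.

We prove the whole theorem from a single inequality, (\ref{key}) below. The gap between the two portfolios is a multiple of the price of the optimal payoff times a Gaussian weight. This weight has mean zero against the Merton payoff, so only the difference of the two payoffs contributes, and the budget constraint controls that difference. The weight also has standard deviation $1/(\theta\sqrt t)$. For this reason a relative difference that is merely bounded already contributes $O(t^{-1/2})$, and (\ref{turnpike}) needs no argument of its own. The fixed-time asymptotics, the maximum principle and the small parameter all disappear, and $V''$ never enters.

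The ingredients are known. Differentiating the density instead of the payoff is the likelihood ratio method, see Broadie and Glasserman (1996) and Fourni\'e et al.\ (1999). The weight and its cancellation occur in Bian and Zheng (2015, Lemma 3.4), where they serve for the asymptotics at a fixed time. Comparing payoffs through the budget constraint is the approach of Cox and Huang (1992) and Dybvig et al.\ (1999), and Yamamichi (2025) obtains rates in this way. Weighting by the Merton payoff gives the myopic probability of Guasoni et al.\ (2014). Our contribution is to observe that the weight, used at the long horizon itself, proves the full theorem at once.

Section 2 sets up the model and derives the formula for $A$ (Lemma \ref{rep}). Section 3 proves the theorem (Theorem \ref{main}). Section 4 refines the constant $D(x)$ and checks that the result is smaller than the constant of Bian and Zheng (Corollary \ref{const}). Section 5 concludes.

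\section{Value Function and Optimal Portfolio}

Let $W$ be a Brownian motion under $P$, with its augmented natural filtration $\{\mathcal F_\tau\}$. The stock satisfies $dS=\mu S\,d\tau+\sigma S\,dW$, where $\mu>r>0$ and $\sigma>0$ are constants, and $\theta=(\mu-r)/\sigma$. Holding the amount $a_\tau$ in the stock gives the wealth process
$$dX_\tau=rX_\tau\,d\tau+\sigma a_\tau(\theta\,d\tau+dW_\tau),\qquad X_0=x.$$
The strategy is admissible if $a$ is progressively measurable and a.s.\ square integrable, and $X\ge0$. With $t$ the time to the horizon, the value function and the optimal feedback amount are
\begin{equation}\label{A}
u(t,x)=\sup_a E_P[U(X_t)],\qquad A(t,x)=-\frac{\theta}{\sigma}\,\frac{u_x(t,x)}{u_{xx}(t,x)}.
\end{equation}
We keep the standing assumption of Bian and Zheng (2015, Section 3).

\begin{assumption}\label{utility}
The utility $U:[0,\infty)\to[0,\infty)$ is concave, continuous and strictly increasing, vanishes at $0$, and is bounded by $C(1+x^{\bar p})$ for some $C>0$ and $0<\bar p<1$.
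\end{assumption}

The dual utility $V(y)=\sup_{x\ge0}(U(x)-xy)$ is finite and convex for $y>0$. Put $I=-V'$, taking the right derivative at any corner. Then $I$ is nonnegative and nonincreasing, and the supremum is attained at $x=I(y)$.

Fix $q<1$ and write $p=q/(q-1)$ and $\gamma=1-q=1/(1-p)>0$. In this notation the first hypothesis of Bian and Zheng is that, for some constant $K$,
\begin{equation}\label{H1}
\lim_{y\to0}y^\gamma I(y)=1,\qquad
I(y)\le\begin{cases}Ky^{-\gamma},&y\le1,\\ K/y,&y\ge1.\end{cases}
\end{equation}

Fix $t>0$ and let $s=\theta\sqrt t$. Define
$$Z=\frac{W_t+\theta t}{\sqrt t},\qquad H=e^{-rt+s^2/2-sZ},\qquad dQ=e^{rt}H\,dP.$$
Here $H$ is the state price density and $Q$ is the risk neutral measure, under which $Z$ is standard normal. {\it From now on $E$ denotes expectation under $Q$.} We quote only the budget constraint and the completeness of the market (Karatzas and Shreve (1998, Section 3.3)): every admissible strategy satisfies $E[X_t]\le xe^{rt}$, and every nonnegative $\mathcal F_t$-measurable variable with $Q$-mean $xe^{rt}$ is the terminal wealth of an admissible strategy starting from $x$.

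The next lemma is the usual martingale solution of the problem. We include its proof because $U$ need not be smooth.

\begin{lemma}\label{rep}
Let Assumption \ref{utility} and (\ref{H1}) hold, and let $t,x>0$. Then $A(t,x)$ is well defined, and there is $y>0$ such that $\xi=yH$ satisfies
\begin{equation}\label{formula}
x=e^{-rt}E[I(\xi)],\qquad A(t,x)=\frac{\theta}{\sigma}\,e^{-rt}E\left[I(\xi)\frac Zs\right].
\end{equation}
\end{lemma}

\noindent{\it Proof.} With $\varphi$ the standard normal density, set
$$F(y)=e^{-rt}E[I(yH)]=\frac{e^{-rt}}{s}\int_{-\infty}^\infty I(e^{-w})\,\varphi\left(\frac{w+\ln y-rt+s^2/2}{s}\right)dw.$$
Since $I(e^{-w})\le K(1+e^{\gamma w})$, we may differentiate under the integral. Hence $F$ is smooth and
$$-yF'(y)=e^{-rt}E[I(yH)Z/s].$$
This is positive, because $I(yH)$ is a nondecreasing, nonconstant function of $Z$. Monotone and dominated convergence give $F(0+)=\infty$ and $F(\infty)=0$. So $F$ has a smooth inverse $y(x)$ on $(0,\infty)$.

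Let $\xi=y(x)H$. If $X$ is an admissible wealth process starting from $x'>0$, then $U(X_t)\le U(I(\xi))+\xi(X_t-I(\xi))$, and the budget constraint gives
$$u(t,x')\le E_P[U(I(\xi))]+y(x)(x'-x).$$
The expectation is finite by the growth bounds on $U$ and $I$. Taking $x'=x$ shows that it equals $u(t,x)$, since $I(\xi)$ is attainable from $x$. Thus $y(x)$ is a supergradient of $u(t,\cdot)$ at $x$. As it is continuous in $x$, we have $u_x=y(x)$, and then $u_{xx}=1/F'(y(x))$. Substitution in (\ref{A}) gives (\ref{formula}). \qed

\section{Turnpike Property and Convergence Rate}

The following is Theorem 3.13 of Bian and Zheng (2015), with $\alpha$ in place of their $\alpha_1$ and without their assumption $V\in C^1$. Their particular constant $D(x)$ is recovered in Section 4.

\begin{theorem}\label{main}
Let Assumption \ref{utility} and (\ref{H1}) hold. Then the turnpike property (\ref{turnpike}) holds, and for each $x>0$ the error is $O(t^{-1/2})$. Suppose also that
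\begin{equation}\label{H2}
|y^\gamma I(y)-1|\le Ky^\alpha,\qquad 0<y\le1,
\end{equation}
for some $0<\alpha\le\gamma$, and put $\kappa=\alpha/\gamma$. Then (\ref{rate}) holds for all $x>0$ and $t\ge\bar t:=2/(\theta\alpha)^2$, with
$$c=\kappa r=\frac{r\alpha}{1-q},\qquad
D(x)=\frac{2\theta\gamma K}{\sigma}\left[\left(2x+(2K)^{1/\kappa}\right)^{1-\kappa}+1\right].$$
\end{theorem}

\noindent{\it Proof.} Condition (\ref{H1}) forces $K\ge1$, so it implies (\ref{H2}) with $\alpha=0$. We may therefore treat both assertions together by allowing $0\le\alpha\le\gamma$.

Choose $y_0\in(0,1]$ with $|y^\gamma I(y)-1|\le1/2$ for $y\le y_0$, and put $B=y_0^{-\gamma}$. When $\alpha>0$ we take $y_0=(2K)^{-1/\alpha}$, so that $B=(2K)^{1/\kappa}$. For all $y>0$,
\begin{equation}\label{pointwise}
|I(y)-y^{-\gamma}|\le K(y^{\alpha-\gamma}+1),\qquad y^{-\gamma}\le2I(y)+B.
\end{equation}
The first inequality follows from (\ref{H2}) if $y\le1$, and from $I(y),y^{-\gamma}\in[0,K]$ if $y\ge1$. The second follows from the choice of $y_0$.

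Let $\xi$ be as in Lemma \ref{rep}. Jensen's inequality, (\ref{pointwise}) and $E[I(\xi)]=xe^{rt}$ give
\begin{equation}\label{budget}
E[\xi^{\alpha-\gamma}]\le\left(E[\xi^{-\gamma}]\right)^{1-\kappa}\le(2xe^{rt}+B)^{1-\kappa}.
\end{equation}

Let $G=Z/s-\gamma$. For real $b$ the variable $\xi^{-b}$ is a constant multiple of $e^{bsZ}$, and weighting by it shifts the mean of $Z$ to $bs$. That is,
\begin{equation}\label{shift}
E[\xi^{-b}f(G)]=E[\xi^{-b}]\,E[f(Z/s+b-\gamma)]
\end{equation}
for continuous $f$ of at most exponential growth. Taking $b=\gamma$, $\gamma-\alpha$ and $0$, and using $E|Z|\le1$, we get
$$E[\xi^{-\gamma}G]=0,\qquad E[\xi^{\alpha-\gamma}|G|]\le\left(\alpha+\frac1s\right)E[\xi^{\alpha-\gamma}],\qquad E|G|\le\gamma+\frac1s.$$
Together with (\ref{formula}), (\ref{pointwise}) and (\ref{budget}), these give
\begin{align}
\left|\frac\sigma\theta A(t,x)-\gamma x\right|
&=e^{-rt}\big|E[I(\xi)G]\big|=e^{-rt}\big|E[(I(\xi)-\xi^{-\gamma})G]\big|\nonumber\\
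&\le Ke^{-rt}\left[\left(\alpha+\frac1s\right)(2xe^{rt}+B)^{1-\kappa}+\gamma+\frac1s\right].\label{key}
\end{align}
If $\alpha=\kappa=0$, the right side is $2Kx/(\theta\sqrt t)+O(e^{-rt})$, which proves the first assertion. If $\alpha>0$ and $t\ge\bar t$, then $1/s\le\alpha\le\gamma$. The right side is then at most $2\gamma K[(2x+B)^{1-\kappa}+1]e^{-\kappa rt}$, which proves the second. \qed

\begin{remark}{\rm
The limit in (\ref{H1}) is more than the first assertion needs. It can be replaced by $\liminf_{y\to0}y^\gamma I(y)>0$. One takes $K\ge1$ and replaces the factor $2$ in (\ref{pointwise}) by a suitable constant, and the rest of the proof is unchanged.
}\end{remark}

\begin{remark}{\rm
Since $\xi$ is lognormal, the first inequality in (\ref{budget}) can be replaced by the identity
$$E[\xi^{\alpha-\gamma}]=e^{-\alpha(\gamma-\alpha)s^2/2}\left(E[\xi^{-\gamma}]\right)^{1-\kappa}.$$
So the second assertion holds, with the same $D$ and $\bar t$, at the rate
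$$c=\min\left\{r,\ \kappa r+\tfrac12\theta^2\alpha(\gamma-\alpha)\right\},$$
which exceeds $\kappa r$ when $0<\alpha<\gamma$. The entry $r$ comes from the additive constant in the first inequality of (\ref{pointwise}). For $I(y)=y^{-4}+y^{-2}$ that constant is not needed, and we get $c=r/2+2\theta^2$. Bian and Zheng (2015, Example 3.15) find this value by solving the example in closed form.
}\end{remark}

\section{Comparison of Error Constants}

Theorem \ref{main} has the same rate and the same threshold $\bar t$ as the original theorem, but a different explicit constant. In this section we show that the original constant follows too. In our notation it is
$$D_{\rm BZ}(x)=\frac{\theta L}{\sigma}\left\{e^{r\bar t}+2e^{\kappa r\bar t}\left[2+2(L+x)e^{-\lambda\bar t}+M\right]^{1-\kappa}\right\}.$$
Here $\lambda=\frac12\theta^2q(q-1)-rq$, and $M$ is a positive constant whose value we shall not need. The constant $L$, defined in their Corollary 3.12, is the maximum of four numbers, the last of which equals $K(2+2|q|+\alpha/\sqrt\pi)(1+e^{\lambda\bar t})$. Hence $L\ge2\gamma Ke^{(1-\kappa)\lambda\bar t}$, and keeping only the term in $x$ gives
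$$D_{\rm BZ}(x)>D_0(x):=\frac{4\theta\gamma K}{\sigma}(2x)^{1-\kappa}.$$

\begin{corollary}\label{const}
Let Assumption \ref{utility}, (\ref{H1}) and (\ref{H2}) hold, with $0<\alpha\le\gamma$. Then (\ref{rate}) holds for all $x>0$ and $t\ge\bar t$ with $c=\kappa r$ and $D=D_0$, and hence also with $D=D_{\rm BZ}$.
\end{corollary}

\noindent{\it Proof.} We keep the notation of the last proof and write $N=xe^{rt}=E[I(\xi)]$. We have $1/s\le\gamma\kappa/\sqrt2$, and we must show that
$$|E[I(\xi)G]|\le4\gamma K(2N)^{1-\kappa}.$$

If $N\ge B$, then (\ref{key}) bounds the left side by $2\gamma K[\kappa(3N)^{1-\kappa}+1]$. This suffices, because $2N\ge1$ and $\kappa\le e^{\kappa-1}\le(2/3)^{1-\kappa}$.

If $N<B$, put $g=E[I(\xi)G]/N$ and $\rho=(B/N)^\kappa>1$. Since $N\rho=2KN^{1-\kappa}$, it suffices to show $|g|\le2\gamma\rho$. We have $g\ge-\gamma$ because $A>0$. For the upper bound, the choice of $y_0$ and the monotonicity of $I$ give $I(y)\le\frac32(y^{-\gamma}+B)$ for all $y>0$, and (\ref{pointwise}) gives $E[\xi^{-\gamma}]\le3B$. By Jensen's inequality for the probability measure $I(\xi)\,dQ/N$, followed by (\ref{shift}),
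$$e^{sg}\le\frac{E[I(\xi)e^{sG}]}{N}\le\frac{3\sqrt e}{2N}\left(E[\xi^{-\gamma}]+B\right)\le\frac{10B}{N}.$$
Therefore $g\le(\gamma/\sqrt2)(\ln10+\ln\rho)\le2\gamma\rho$. \qed

\section{Conclusions}

We have derived the turnpike property and the convergence rate of Bian and Zheng (2015) from the single estimate (\ref{key}), under their hypotheses and without differentiability of the dual utility. The turnpike property is the case $\alpha=0$ of that estimate, and the exponential rate is the case $\alpha>0$. The argument relies on the lognormal law of the state price density, through (\ref{formula}) and (\ref{shift}). We do not know whether a similar weight can remove the hypothesis on $V''$ in the factor models of Yamamichi (2025).

\end{document}
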